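\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\DeclareMathOperator{\spn}{span}

\title{A Cauchy--Davenport Inequality for Analytic Nested Costs with Application to State Augmentation and Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotonically backward separable cost can be minimized with the Generalized Bellman's Equation of Jones and Peet, or with Bellman's Equation after augmenting the state. We determine the least dimension of an exact continuous augmentation when the stage maps are real analytic, with positive derivative in the scalar cost-to-go, and the state and input sets are compact with nonempty interior. If stage $t$ has $p_t$ essential parameters, this dimension lies between $\sum_t p_t-3(T-1)$ and $\sum_t p_t$, and the constant $3$ is optimal. For time-invariant stage maps it equals $\min\{pT,\delta T+\kappa\}$ at every horizon $T$, where $\kappa\le3$, and we find exactly which triples $(p,\delta,\kappa)$ occur. These results follow from an inequality of Cauchy--Davenport type: composing two analytic families of one-variable maps with positive derivative loses at most three parameters. We also show that, in a stochastic problem built from any such cost, a controller with continuous memory that is optimal after every history can save at most two further dimensions.
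\end{abstract}

\section{Introduction}

Consider a Multi-Stage Optimization Problem (MSOP)
\begin{align*}
&\min\ J(u(0),\dots,u(T-1),x(0),\dots,x(T))\\
&x(0)=x_0,\quad x(t+1)=f(x(t),u(t),t),\quad x(t)\in X_t\subset\R^n,\quad u(t)\in U\subset\R^m,
\end{align*}
and write $a_t=(x(t),u(t))$. Jones and Peet \cite{JP} call $J$ monotonically backward separable if
\begin{equation}\label{eq:J}
J=\phi_0(a_0,\phi_1(a_1,\dots\phi_{T-1}(a_{T-1},\phi_T(x(T)))\dots)),
\end{equation}
with $\phi_0,\dots,\phi_{T-1}$ nondecreasing in their last argument. Under mild conditions they solve such problems on the original state space, using the Generalized Bellman's Equation (GBE)
\[
V(x,T)=\phi_T(x),\qquad V(x,t)=\inf_u\ \phi_t\big(x,u,V(f(x,u,t),t+1)\big),
\]
where $u$ ranges over the feasible inputs. The alternative is state augmentation \cite{JPext}. One finds a forward representation
\begin{equation}\label{eq:fwd}
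w(1)=\psi_0(a_0),\qquad w(t+1)=\psi_t(a_t,w(t)),\qquad J=\psi_T(x(T),w(T)),
\end{equation}
and applies Bellman's Equation to the state $(x,w)$. Section~4 of \cite{JP} compares the two methods on one cost, with a representation that stores the entire history. This leaves open how large the advantage of the GBE is for other costs, and against the best representation.

In this paper we answer this question for \emph{analytic costs} (Defn.~\ref{def:cost}). These have real analytic stage maps with $\partial\phi_t/\partial z>0$, compact state and input sets with nonempty interior, and a continuous terminal cost with infinitely many values. Let $\ell(J)$ be the least dimension of a continuous forward representation. Let $p_t\le n+m$ be the number of parameters on which the function $\phi_t(a_t,\cdot)$ essentially depends. We show in Theorem~\ref{thm:varying} that
\begin{equation}\label{eq:intro}
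\sum_{t=0}^{T-1}p_t-3(T-1)\ \le\ \ell(J)\ \le\ \sum_{t=0}^{T-1}p_t .
\end{equation}
Storing all past essential parameters is therefore optimal up to three per stage. For instance, every analytic cost with $100$ stages of $10$ essential parameters needs at least $703$ additional states, while the GBE needs none. For time-invariant stage maps, Theorem~\ref{thm:class} shows that the possible values of $\ell(J)$, as a function of $T$, are exactly the sequences
\begin{equation}\label{eq:law}
\min\{pT,\ \delta T+\kappa\},\qquad 0\le\kappa\le3,\quad 0\le\delta\le p\le\delta+\kappa,\quad(\delta,\kappa)\ne(1,3),
\end{equation}
with $p,\delta,\kappa$ integers. Thus the horizons $3$ and $4$ determine the answer at all longer horizons. Moreover, the lower bound in Eqn.~\eqref{eq:intro} is attained, at all horizons, for each $p\ge5$. As in \cite{JPext}, a representation must reproduce $J$ on all state and input sequences. We make no claim about representations valid only along the trajectories of one particular $f$.

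The same bounds limit extensions of the GBE. In Section~\ref{sec:noise} we attach to each analytic cost a stochastic problem with one binary decision. Any controller with continuous memory that is optimal after every history needs at least $\ell(J)-2$ memory coordinates.

Our main tool is Theorem~\ref{thm:main}, which states that $\dim(F\circ G)\ge\dim F+\dim G-3$ for analytic families $F,G$ of maps of intervals with positive derivative. The lost directions lie in a single Lie algebra of vector fields. This parallels the Cauchy--Davenport theorem and Kneser's theorem \cite{Kneser}, in which a subgroup accounts for the deficiency of a sumset. Known dimensional analogues \cite{HLX,Lec} concern products of linear subspaces of fields and division rings. For composition the upper bound $\dim F+\dim G$ is standard; see \cite[Prop.~3.7]{AST} for its differential algebraic form.

The closest result we know is the Composition Lemma of Elekes and Szab\'o \cite{ES,Wang}, a case of Hrushovski's group configuration theorem. It produces a group when composing algebraic families causes no growth in dimension at all. Lie \cite{Lie} showed that a transformation group of the line has at most three parameters, as the M\"obius maps do; these maps have recently been used to parallelize nonlinear recursions \cite{Far}. Excluding the case of no growth gains only one dimension per stage. To obtain Eqn.~\eqref{eq:intro} one must control partial losses, where the lost directions vary with both factors and are not known in advance to be closed under brackets. We do this with a valuation argument (Lemma~\ref{lem:key}).

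In related work, \cite{JPext} gives the upper bound $(n+m)T$ for arbitrary costs, and a class of costs whose representation dimension does not grow with $T$. Haskell \cite{Has} constructs a minimal augmented state for history-dependent preferences as a quotient of the space of histories. Our reduction of $\ell(J)$ to a rank (Prop.~\ref{prop:rank}) follows the usual pattern of realization theory \cite{Son}. The contribution here is the evaluation of that rank.

\section{Composition Of Analytic Families Of Monotonic Maps}

Throughout, analytic means real analytic, and $I,I',\dots$ are nonempty open intervals. A \emph{domain} is a nonempty connected open subset of a Euclidean space, and ``a.e.'' refers to Lebesgue measure. An analytic function on a domain is either identically zero or nonzero a.e.

Let $\A(I)$ be the ring of analytic functions on $I$. We regard them as vector fields, with bracket $[\alpha,\beta]=\alpha\beta'-\beta\alpha'$. For analytic $g:I\to I'$ with $g'>0$, put $g^*\alpha=(\alpha\circ g)/g'$. The map $g^*:\A(I')\to\A(I)$ is linear, injective and preserves brackets, and $(h\circ g)^*=g^*h^*$. Restriction to a subinterval is a special case.

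\begin{defn}
A \textbf{family} from $I$ to $I'$ is an analytic map $F:P\times I\to I'$ with $\partial_zF>0$, where $P$ is a domain. We write $F_a=F(a,\cdot)$, and for a direction $\xi$ in parameter space we put
\[
\omega^F_a(\xi)=\frac{\sum_i\xi_i\,\partial_{a_i}F(a,\cdot)}{\partial_zF(a,\cdot)}\in\A(I).
\]
Let $V_F(a)$ be the image of the linear map $\omega^F_a$. The \textbf{number of essential parameters} of $F$ is $\dim F=\max_a\dim V_F(a)$.
\end{defn}

Let $G$ be a family from $I$ to $I'$ and $F$ a family from $I'$ to $I''$. The family $F\circ G$ consists of the maps $F_a\circ G_b$, with parameter $(a,b)$. The chain rule gives
\begin{equation}\label{eq:chain}
\omega^{F\circ G}_{(a,b)}(\xi,\eta)=G_b^*\omega^F_a(\xi)+\omega^G_b(\eta),\qquad V_{F\circ G}(a,b)=G_b^*V_F(a)+V_G(b).
\end{equation}
We call $K(a,b)=\{\alpha\in V_F(a):G_b^*\alpha\in V_G(b)\}$ the \textbf{overlap} of $F$ and $G$. Then
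\begin{equation}\label{eq:overlap}
\dim V_{F\circ G}(a,b)=\dim V_F(a)+\dim V_G(b)-\dim K(a,b).
\end{equation}

We also need two identities. Write $\partial_i=\partial_{a_i}$ and $\omega_i=\partial_iF/F'$, where primes denote derivatives in $z$. Since $\partial_iF'=\omega_i'F'+\omega_iF''$, we have $\partial_i\omega_j=\partial_i\partial_jF/F'-\omega_j\omega_i'-\omega_i\omega_jF''/F'$. This gives the first identity below. The second follows from the same formula for $\partial_iF'$:
\begin{equation}\label{eq:MC}
\partial_i\omega_j-\partial_j\omega_i=[\omega_i,\omega_j],\qquad \partial_i(F_a^*\alpha)=[\omega_i,F_a^*\alpha].
\end{equation}

A \emph{section} over a domain $\Omega$ is a map $\sigma:\Omega\to\A(I)$ such that $\sigma(s)(z)$ is analytic in $(s,z)$.

\begin{lem}\label{lem:generic}
Let $\sigma,\sigma_1,\dots,\sigma_N$ be sections over $\Omega$.
\begin{enumerate}
\item[(a)] The dimension of $\spn\{\sigma_i(s)\}$ equals its maximum for a.e.\ $s$. There are finitely many analytic maps $c^k:\Omega\to\R^N$, with $\sum_ic^k_i(s)\sigma_i(s)=0$ for all $s$, that for a.e.\ $s$ span all linear relations among the $\sigma_i(s)$.
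\item[(b)] Suppose $\sigma(s)$ lies in a fixed finite dimensional space $E$ for $s$ in a set of positive measure. Then $\sigma(s)$ and its partial derivatives in $s$ lie in $E$ for all $s$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $r$ be the maximum, and suppose $\sigma_1,\dots,\sigma_r$ are independent at $s_0$. Choose $z_1,\dots,z_r$ such that $\Delta(s)=\det[\sigma_i(s)(z_j)]_{i,j\le r}$ is nonzero at $s_0$, and hence a.e. Where $\Delta\ne0$ these $r$ sections are a basis of the span. Cramer's rule then gives $\Delta\sigma_k=\sum_{i\le r}e_{ki}\sigma_i$ for $k>r$, with $e_{ki}$ analytic on $\Omega$. These relations hold everywhere by continuity, and span all relations where $\Delta\ne0$.

(b) Applying (a) to $\sigma$ and a basis of $E$ shows that $\sigma(s)\in E$ for all $s$. The coordinates of $\sigma(s)$ in this basis are linear combinations of point values of $\sigma(s)$. They are therefore analytic and may be differentiated.
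\end{proof}

\subsection{A Finiteness Criterion For Lie Algebras Of Vector Fields}

The next two lemmas are classical. We include their short proofs.

\begin{lem}[Lie \cite{Lie}]\label{lem:Lie}
A finite dimensional Lie subalgebra of $\A(I)$ has dimension at most $3$. Two subalgebras of dimension $3$ whose intersection has dimension at least $2$ are equal.
\end{lem}
\begin{proof}
The nonzero elements of a subalgebra of dimension $d\ge2$ have exactly $d$ different orders of vanishing at a given point. Let $i<j$ be the two largest. The bracket of elements of orders $i$ and $j$ has order $i+j-1$. Hence $i\le1$ and $d\le3$.

Suppose two subalgebras of dimension $3$ meet in dimension $2$. Commuting elements of $\A(I)$ are linearly dependent, so the intersection has a basis with $[\alpha,\beta]=\alpha$. In a suitable local coordinate $\alpha=1$ and $\beta=z$. Each of the two algebras is then invariant under $D=d/dz$ and $M=z\,d/dz$. Since $D^kM-MD^k=kD^k$, all positive powers of $D$ have trace zero on it, so $D^3=0$ on it. Both algebras thus restrict to $\spn\{1,z,z^2\}$, and so they are equal.
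\end{proof}

By a valuation of a field $L\supseteq\R$ we mean a valuation $v:L\to\mathbb Z\cup\{\infty\}$, possibly trivial, that vanishes on $\R\setminus\{0\}$. For a finite dimensional real subspace $E\ne0$ of $L$, let $v(E)$ be the minimum of $v$ on $E$.

\begin{lem}\label{lem:Serre}
If the field $L$ is finitely generated over $\R$, then the real vector space $\{h\in L:v(h)\ge v(E)\text{ for all valuations }v\}$ is finite dimensional.
\end{lem}
\begin{proof}
Let $M$ be a normal projective variety over $\R$ with function field $L$. Each prime divisor $\Gamma$ defines a valuation $v_\Gamma$, and $v_\Gamma(E)=0$ for all but finitely many $\Gamma$. The space in question lies in $H^0(M,\mathcal O_M(D))$, where $D=-\sum_\Gamma v_\Gamma(E)\Gamma$. By Serre's theorem, a coherent sheaf on a projective scheme over a field has a finite dimensional space of global sections \cite[Thm.~II.5.19]{Har}.
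\end{proof}

We now prove the criterion on which the paper rests. Its hypothesis involves only brackets of sections that share a parameter.

\begin{lem}\label{lem:key}
Let $\alpha(s,r)$, $\beta(s)$ and $\gamma(r)$ be sections, where $s$ and $r$ range independently over two domains. Suppose their values span nonzero finite dimensional spaces $E_\alpha$, $E_\beta$ and $E_\gamma$, and that
\[
[\alpha(s,r),\beta(s)]\in E_\beta,\qquad[\alpha(s,r),\gamma(r)]\in E_\gamma\qquad\text{for all }(s,r).
\]
Then the Lie algebra $\g$ generated by $E_\alpha$ is finite dimensional.
\end{lem}
\begin{proof}
Inside the fraction field of $\A(I)$, let $L$ be the field generated over $\R$ by the three spaces. Fix a valuation $v$ of $L$. By Lemma~\ref{lem:Serre} it suffices to show that $\g\subseteq L$ and that $v\ge v(E_\alpha)$ on $\g$. In Part 1 we construct a ring on which $v\ge0$. In Part 2 we obtain from it a Lie algebra containing $\g$.

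\textbf{Part 1 of proof:} The elements of $E_\alpha$ with $v>v(E_\alpha)$ form a proper subspace. By Lemma~\ref{lem:generic}(b), $v(\alpha(s,r))=v(E_\alpha)$ for a.e.\ $(s,r)$, and likewise for $\beta$ and $\gamma$. Let $N$ be the largest dimension of the three spaces, and put
\[
\alpha_{ij}=\alpha(s_i,r_j),\qquad\beta_i=\beta(s_i),\qquad\gamma_j=\gamma(r_j),\qquad1\le i,j\le N.
\]
For a.e.\ choice of $s_1,\dots,s_N,r_1,\dots,r_N$ these elements have valuations $v(E_\alpha)$, $v(E_\beta)$ and $v(E_\gamma)$ respectively, and in particular are nonzero. For a.e.\ choice they also span the respective spaces, by Lemma~\ref{lem:generic}(a). Fix a choice with both properties.

Let $R\subseteq L$ be the $\R$-algebra generated by all ratios $\alpha_{ij}/\alpha_{kl}$, $\beta_i/\beta_k$ and $\gamma_j/\gamma_l$. Each generator has valuation zero, so $v\ge0$ on $R$. Moreover, for all $i,j$,
\begin{equation}\label{eq:R}
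E_\alpha\subseteq R\,\alpha_{11},\qquad E_\beta\subseteq R\,\beta_i,\qquad E_\gamma\subseteq R\,\gamma_j .
\end{equation}

\textbf{Part 2 of proof:} Consider the derivation $D=\alpha_{11}\,d/dz$ of the fraction field of $\A(I)$. By the hypothesis and Eqn.~\eqref{eq:R},
\[
\frac{D\beta_i}{\beta_i}-\frac{D\alpha_{ij}}{\alpha_{ij}}=\frac{\alpha_{11}}{\alpha_{ij}}\cdot\frac{[\alpha_{ij},\beta_i]}{\beta_i}\in R,\qquad
\frac{D\gamma_j}{\gamma_j}-\frac{D\alpha_{ij}}{\alpha_{ij}}=\frac{\alpha_{11}}{\alpha_{ij}}\cdot\frac{[\alpha_{ij},\gamma_j]}{\gamma_j}\in R.
\]
These relations link every $\beta_i$ to every $\gamma_j$ through $\alpha_{ij}$. Hence $Dg/g-Dh/h\in R$ for any two of the elements $\alpha_{ij},\beta_i,\gamma_j$, denoted $g$ and $h$. For each generator $g/h$ of $R$ it follows that
\[
D(g/h)=(g/h)\,(Dg/g-Dh/h)\in R.
\]
Thus $DR\subseteq R$. Since $[g\alpha_{11},h\alpha_{11}]=(g\,Dh-h\,Dg)\alpha_{11}$ for $g,h\in R$, the space $R\,\alpha_{11}$ is a Lie algebra. It contains $E_\alpha$, and hence $\g$. It lies in $L$, and $v\ge v(\alpha_{11})=v(E_\alpha)$ on it.
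\end{proof}

The sections $\beta$ and $\gamma$ will come from the following construction. Let $F$ be a family with parameter domain $P$. An analytic vector field $\xi$ on $P$ gives the section $\omega(\xi):a\mapsto\omega^F_a(\xi(a))$. We say $\xi$ is \emph{finite} if the values of $\omega(\xi)$ span a finite dimensional space.

\begin{lem}\label{lem:finite}
There are finite vector fields $\zeta_1,\dots,\zeta_k$ such that the span $E_F$ of the values of $\omega(\zeta_1),\dots,\omega(\zeta_k)$ has the following property. For all finite $\xi,\eta$ and all $a\in P$,
\[
\omega(\xi)(a)\in E_F\qquad\text{and}\qquad[\omega(\xi)(a),\omega(\eta)(a)]\in E_F.
\]
\end{lem}
\begin{proof}
Choose finite fields $\zeta_1,\dots,\zeta_k$ whose sections are independent at some point, with $k$ maximal. Here $0\le k\le\dim F$, and $E_F$ is finite dimensional. These sections are independent a.e. If $\xi$ is finite, adding $\omega(\xi)$ makes them dependent at every point. So $\omega(\xi)(a)\in E_F$ for a.e.\ $a$, and then for all $a$ by Lemma~\ref{lem:generic}(b).

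Let $[\xi,\eta]$ be the bracket of vector fields on $P$, and let $\partial_\xi$ denote differentiation along $\xi$. Eqn.~\eqref{eq:MC} gives
\[
\partial_\xi\,\omega(\eta)-\partial_\eta\,\omega(\xi)=\omega([\xi,\eta])+[\omega(\xi),\omega(\eta)].
\]
The left side takes values in $E_F$ by Lemma~\ref{lem:generic}(b). The last term takes values in the finite dimensional space $\spn[E_F,E_F]$. Hence $[\xi,\eta]$ is finite, and $\omega([\xi,\eta])$ takes values in $E_F$. So the last term takes values in $E_F$ as well.
\end{proof}

\subsection{Main Result: A Composition Loses At Most Three Parameters}

\begin{thm}\label{thm:main}
Let $G$ be a family from $I$ to $I'$ and $F$ a family from $I'$ to $I''$. There is a Lie algebra $\g\subset\A(I')$ of dimension at most $3$ such that $K(a,b)\subseteq\g$ for a.e.\ $(a,b)$. Consequently,
\[
\dim F+\dim G-3\ \le\ \dim(F\circ G)\ \le\ \dim F+\dim G.
\]
\end{thm}
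\begin{proof}
Let $P$ and $Q$ be the parameter domains of $F$ and $G$. In Part 1 we describe the overlap in a way that treats the two families symmetrically. In Part 2 we apply Lemma~\ref{lem:key}.

\textbf{Part 1 of proof:} Apply Lemma~\ref{lem:generic}(a) over $P\times Q$ to the sections $G_b^*\omega^F_a(e_i)$ and $\omega^G_b(e_j)$, where $e_i,e_j$ are the coordinate directions. We obtain analytic maps $\xi(a,b,\lambda)$ and $\eta(a,b,\lambda)$, linear in an auxiliary vector $\lambda$, such that
\begin{equation}\label{eq:rel}
\alpha(a,b,\lambda):=\omega^F_a(\xi(a,b,\lambda))\quad\text{satisfies}\quad G_b^*\alpha(a,b,\lambda)+\omega^G_b(\eta(a,b,\lambda))=0 .
\end{equation}
Moreover, for a.e.\ $(a,b)$ the values $\alpha(a,b,\lambda)$ fill $K(a,b)$. If $\alpha\equiv0$ we take $\g=0$, so assume $\alpha\not\equiv0$.

By the implicit function theorem there are a ball $Q_0\subseteq Q$, an interval $I_0\subseteq I'$, and a family $H$ from $I_0$ to $I$, with $G_b(H_b(y))=y$ for $b\in Q_0$ and $y\in I_0$. Differentiating in $b$ gives $H_b^*\omega^G_b+\omega^H_b=0$. Applying $H_b^*$ to Eqn.~\eqref{eq:rel}, we find
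\begin{equation}\label{eq:sym}
\alpha(a,b,\lambda)=\omega^F_a(\xi(a,b,\lambda))=\omega^H_b(\eta(a,b,\lambda))\qquad\text{on }I_0,\text{ for }b\in Q_0 .
\end{equation}

\textbf{Part 2 of proof:} Restrict $F$ and $\alpha$ to the interval $I_0$, and $b$ to $Q_0$. By analyticity $\alpha$ is still not identically zero. For fixed $(b,\lambda)$ the field $\xi(\cdot,b,\lambda)$ is finite for $F$, since by Eqn.~\eqref{eq:sym} its section takes values in $V_H(b)$. For fixed $(a,\lambda)$ the field $\eta(a,\cdot,\lambda)$ is finite for $H$, since its section takes values in $V_F(a)$. By Lemma~\ref{lem:finite}, all values of $\alpha$ lie in $E_F\cap E_H$.

With the fields $\zeta_i$ of that lemma, put $\beta(a,\mu)=\sum_i\mu_i\,\omega^F_a(\zeta_i(a))$. Define $\gamma(b,\nu)$ in the same way from $H$. The values of $\beta$ and $\gamma$ span the nonzero spaces $E_F$ and $E_H$, and Lemma~\ref{lem:finite} gives
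\[
[\alpha(a,b,\lambda),\beta(a,\mu)]\in E_F,\qquad[\alpha(a,b,\lambda),\gamma(b,\nu)]\in E_H .
\]
Lemma~\ref{lem:key}, with $s=(a,\lambda,\mu)$ and $r=(b,\nu)$, shows that the restricted values of $\alpha$ generate a finite dimensional Lie algebra.

Restriction to $I_0$ is injective and preserves brackets. So the functions $\alpha(a,b,\lambda)\in\A(I')$ with $b\in Q_0$ generate a finite dimensional Lie algebra $\g$, and $\dim\g\le3$ by Lemma~\ref{lem:Lie}. By Lemma~\ref{lem:generic}(b), $\alpha(a,b,\lambda)\in\g$ for all $b\in Q$. Hence $K(a,b)\subseteq\g$ a.e. The inequalities now follow from Eqn.~\eqref{eq:overlap} and Lemma~\ref{lem:generic}(a).
\end{proof}

\begin{rem}
No constant can replace $3$ if the maps are only smooth, or if $z$ is a vector. For the first case, take $p$ nonzero smooth vector fields with disjoint compact supports in $I$, and let $F_a$ flow along the $i$-th for time $a_i$. For the second, let $F_a(z_1,z_2)=(z_1,z_2+\sum_{i=1}^pa_iz_1^i)$. In both cases $F_a\circ F_b=F_{a+b}$, so $p$ parameters are lost.
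\end{rem}

\section{Comparison Of The GBE With Optimal State Augmentation}

\begin{defn}\label{def:cost}
Let $U$ and $X_0,\dots,X_T$ be compact with nonempty interior, and put $A_t=X_t\times U$. The function $J$ in Eqn.~\eqref{eq:J} is an \textbf{analytic cost} if there are intervals $I_0,\dots,I_T$ such that:
\begin{enumerate}
\item For $t<T$, the map $\phi_t$ is a family from $I_{t+1}$ to $I_t$ whose parameter domain contains $A_t$.
\item The map $\phi_T:X_T\to I_T$ is continuous and takes infinitely many values.
\end{enumerate}
We write $\Phi_t=\phi_0\circ\dots\circ\phi_{t-1}$, $V_t=V_{\Phi_t}$, $d_t=\dim\Phi_t$, $d_0=0$ and $p_t=\dim\phi_t$.
\end{defn}

Analytic costs are naturally monotonically backward separable with strictly monotonic representation maps, in the terminology of \cite{JP}. By Eqn.~\eqref{eq:chain}, $d_t$ is nondecreasing in $t$.

\begin{defn}
A \textbf{forward representation} of $J$ is a collection of maps satisfying Eqn.~\eqref{eq:fwd} for all $a_t\in A_t$ and $x(T)\in X_T$, where each $w(t)$ lies in a Euclidean space. Let $W_t$ be the set of values taken by $w(t)$. The representation is \textbf{continuous} if its maps are continuous on $A_0$, $A_t\times W_t$ and $X_T\times W_T$ respectively. Its \textbf{dimension} is the largest Hausdorff dimension of the sets $W_t$. We denote the least dimension of a continuous forward representation by $\ell(J)$.
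\end{defn}

Measuring the sets $W_t$ follows \cite[Defn.~9]{JPext}. A lower bound on $\ell(J)$ is in particular a lower bound on the number of coordinates of $w$.

\begin{lem}\label{lem:disc}
Let $F$ be a family from $I$ with $\dim F=d\ge1$. Let $A$ be a set of parameters with nonempty interior, and let $S\subseteq I$ have an accumulation point in $I$. Then there are $z_1,\dots,z_d\in S$ and a closed $d$-dimensional disc $B\subseteq A$ such that $a\mapsto(F_a(z_i))_{i\le d}$ maps $B$ injectively onto a set of positive volume in $\R^d$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:generic}(a), at some interior point $a$ of $A$ there are $d$ independent functions among the $\partial_jF(a,\cdot)$. By the identity theorem they remain independent on $S$. So their matrix of values at suitable $z_1,\dots,z_d\in S$ is invertible. Apply the inverse function theorem in these $d$ coordinates, with the others fixed.
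\end{proof}

\begin{prop}\label{prop:rank}
If $J$ is an analytic cost then $\ell(J)=d_T$. Moreover, there is $c=c(J)>0$ such that if maps of Form~\eqref{eq:fwd}, continuous or not, reproduce $J$ with uniform error at most $\varepsilon>0$, then $w(T)$ takes at least $c\,\varepsilon^{-d_T}$ values.
\end{prop}
\begin{proof}
\textbf{Part 1 of proof (lower bounds):} We may assume $d_T\ge1$. Apply Lemma~\ref{lem:disc} to $\Phi_T$, with $A=\prod_{t<T}A_t$ and $S=\phi_T(X_T)$. In a continuous representation, $w(T)$ is a continuous function of $\mbf a=(a_0,\dots,a_{T-1})$ that determines each $\Phi_T(\mbf a,z_i)$. It is therefore injective on $B$, and $W_T$ contains a homeomorphic copy of $B$. Hausdorff dimension is at least topological dimension \cite[Ch.~VII]{HW}, so $\ell(J)\ge d_T$. In the approximate case, each value of $w(T)$ confines $(\Phi_T(\mbf a,z_i))_i$ to a cube of side $2\varepsilon$. These cubes cover a fixed set of positive volume, which gives the second bound.

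\textbf{Part 2 of proof (upper bound):} The ring of germs of analytic functions along a compact box is Noetherian \cite{Fri}. Fix $t$, and cover the set of pairs of histories $\mbf a,\mbf a'\in\prod_{s<t}A_s$ by finitely many compact boxes in the parameter domain. On each box, the ideal generated by the functions $\Phi_t(\mbf a,z)-\Phi_t(\mbf a',z)$, $z\in I_t$, is generated by finitely many of them. So there are finitely many points $z_{t,i}$ such that $w(t)=(\Phi_t(\mbf a,z_{t,i}))_i$ determines the function $\Phi_t(\mbf a,\cdot)$.

It follows that $(a_t,w(t))$ determines $w(t+1)$ and that $(x(T),w(T))$ determines $J$. The resulting maps $\psi_t$ are continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. Finally, $\mbf a\mapsto w(t)$ is a $C^\infty$ map of rank at most $d_t\le d_T$ everywhere. The image of such a map has Hausdorff dimension at most $d_t$ \cite[3.4.3]{Fed}.
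\end{proof}

\begin{thm}\label{thm:varying}
Every analytic cost satisfies $\sum_{t<T}p_t-3(T-1)\le\ell(J)\le\sum_{t<T}p_t$.
\end{thm}
\begin{proof}
We have $d_1=p_0$. Theorem~\ref{thm:main} applied to $\Phi_t\circ\phi_t$ gives $d_t+p_t-3\le d_{t+1}\le d_t+p_t$. Sum over $t$ and use Prop.~\ref{prop:rank}.
\end{proof}

\begin{ex}[Nested square roots]
Consider the cost of \cite[Sec.~4]{JP}, with $\phi_t(x,u,z)=\sqrt{x+u+z}$ on $(0,\infty)$ and $\phi_T(x)=\sqrt x$. Replace the two-point constraint sets used there by $X_t=[1,2]$ and $U=[1/2,1]$. Then $\ell(J)=T$. The $2T$ coordinates used in \cite{JP} can thus be halved, by storing the sums $x(t)+u(t)$, but cannot be reduced further.
\end{ex}
\begin{proof}
Each $V_{\phi_t}(a)$ consists of the constants. Let $y_k(z)$ be the result of applying the innermost $k$ stage maps to $z$. By Eqn.~\eqref{eq:chain}, $V_T(\mbf a)$ is spanned by the products $y_1\cdots y_k$ for $0\le k<T$. As $z\to\infty$ each product grows faster than the one before, so they are independent.
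\end{proof}

\section{Time-Invariant Costs: The Exact Dimension At Every Horizon}

We now suppose that all stage maps equal one family $\phi$ from $I$ to $I$, with parameter domain $P$. Then $d_t$ is defined for all $t$, and $\ell(J)=d_T$ at each horizon. Every such family comes from an analytic cost: let $u$ be its parameter, and take $\phi_T(x)=x$ on a compact subinterval of $I$.

\subsection{Examples: Families That Lose The Same Directions At Every Stage}

We say $\phi$ has \textbf{type} $(\delta,\kappa)$ if $P$ is a ball, $d_t=\delta t+\kappa$ for all $t\ge1$, and some $\kappa$-dimensional space $\g\subset\A(I)$ satisfies
\begin{equation}\label{eq:type}
\g+\phi_a^*\g\subseteq V_1(a)\qquad\text{for all }a\in P.
\end{equation}
Eqn.~\eqref{eq:type} implies that the overlap of $\Phi_t$ and $\phi$ contains $\g$. Given Eqn.~\eqref{eq:type}, it therefore suffices to check that $d_1=\delta+\kappa$ and that this overlap has dimension at most $\kappa$ a.e.

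In both examples $I=(-1/8,1/8)$, and $P$ is a small ball. The map at its center fixes $0$ and has derivative in $[1/4,3/4]$ on $\bar I$. So the nearby maps form a family from $I$ to $I$.

\begin{ex}[Polynomial stage maps]\label{ex:poly}
Let $\kappa\in\{1,2\}$, $\delta\ge0$ and $\Pi=\spn\{z^{2-\kappa},\dots,z^{\delta+1}\}$. The polynomials in $\Pi$ near $z/2$ form a family of type $(\delta,\kappa)$.
\end{ex}
\begin{proof}
The space $V_1(a)=\Pi/\phi_a'$ has dimension $\delta+\kappa$. Eqn.~\eqref{eq:type} holds with $\g=\spn\{z\}$ if $\kappa=1$, and with $\g=\spn\{1,z\}$ if $\kappa=2$. An element $\alpha$ of the overlap is a rational function with $\alpha\circ\phi_b\in\Pi$. For a.e.\ $b$ the polynomial $\phi_b$ has degree $\delta+1$. It maps $\mathbb C$ onto $\mathbb C$, so $\alpha$ has no finite pole, and comparing degrees gives $\deg\alpha\le1$. If $\kappa=1$ then also $\alpha(0)=\alpha(\phi_b(0))=0$. Hence $\alpha\in\g$.
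\end{proof}

\begin{ex}[Rational stage maps]\label{ex:rat}
Let $\delta=0$ or $\delta\ge2$, and put
\[
h_c(z)=\begin{cases}z/2&\text{if }\delta=0,\\ z/2+z^2&\text{if }\delta=2,\\ z/2+z^3+\sum_{i=1}^{\delta-3}c_iz^{6+i}&\text{if }\delta\ge3.\end{cases}
\]
The maps $M\circ h_c\circ\tilde M$, with $c$ near $0$ and $M,\tilde M$ M\"obius maps near the identity, form a family of type $(\delta,3)$.
\end{ex}
\begin{proof}
Let $\g=\spn\{1,z,z^2\}$. The family of M\"obius maps has $V=\g$ at every parameter, and $M^*\g=\g$. By Eqn.~\eqref{eq:chain}, $V_1=\tilde M^*(h_c^*\g+V_h(c)+\g)$, which gives Eqn.~\eqref{eq:type}. Multiplying the inner space by $h_c'$ shows that $V_1$ has the same dimension as the span of
\[
1,\ h_c,\ h_c^2,\qquad h_c',\ zh_c',\ z^2h_c',\qquad \partial h_c/\partial c_i\quad(1\le i\le\delta-3).
\]
For $\delta=0$ and $\delta=2$ this span consists of all polynomials of degree at most $\delta+2$. For $\delta\ge3$ and $c=0$ we have $zh_0'-3h_0=-z$, so the span contains polynomials of degrees $0,1,2,3,4,6,\dots,\delta+3$. In this case the family has only $\delta+3$ parameters. Thus $d_1=\delta+3$ in every case. By Theorem~\ref{thm:main} the overlap has dimension at most $3$ a.e.
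\end{proof}

\subsection{Necessary And Sufficient Conditions On The Dimension Sequence}

\begin{thm}\label{thm:class}
A sequence $(d_T)_{T\ge1}$ arises from a family $\phi$ from an interval to itself if and only if it has the Form~\eqref{eq:law}. In particular, every time-invariant analytic cost satisfies
\[
\ell(J)=d_3+(T-3)(d_4-d_3)\qquad\text{for all }T\ge3 .
\]
\end{thm}
\begin{proof}
In Part 1 we derive the formula. In Part 2 we exclude $(\delta,\kappa)=(1,3)$. In Part 3 we realize every remaining sequence.

\textbf{Part 1 of proof:} We first show that $d_t$ is concave, as is the entropy of a random walk on a group \cite{KV}. By Eqn.~\eqref{eq:chain}, $V_{t+2}(\mbf a)=L_1+\dots+L_{t+2}$, where $L_i$ is the pullback of $V_1(a_i)$ by the later stage maps. For a.e.\ $\mbf a$, the sum of any $k$ consecutive $L_i$ has dimension $d_k$. The sums of the first $t+1$ and of the last $t+1$ both contain the sum of the middle $t$. Hence $d_{t+2}\le2d_{t+1}-d_t$ for $t\ge0$.

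The increments $d_t-d_{t-1}$ are therefore nonincreasing nonnegative integers, and are eventually equal to some $\delta$. Put $\lambda_t=d_t-d_{t-1}-\delta$ and $\kappa=\sum_{t\ge1}\lambda_t$, so that $d_t=\delta t+\kappa$ for large $t$. Theorem~\ref{thm:main} applied to $\Phi_t\circ\Phi_t$ gives $d_{2t}\ge2d_t-3$. For large $t$ this says $\kappa\le3$. The list of nonzero $\lambda_t$ is thus empty or one of
\[
(1),\quad(2),\quad(3),\quad(1,1),\quad(2,1),\quad(1,1,1).
\]
In each case $\lambda_1+\dots+\lambda_T=\min\{\lambda_1T,\kappa\}$. With $p=d_1=\delta+\lambda_1$ we obtain $d_T=\min\{pT,\delta T+\kappa\}$. This equals $\delta T+\kappa$ for $T\ge3$.

\textbf{Part 2 of proof:} Suppose $d_t=t+3$ for $t\ge3$. Let $K_{s,t}$ be the overlap of $\Phi_s$ and $\Phi_t$. For $s,t\ge3$ it has dimension $3$ a.e. By Theorem~\ref{thm:main}, $K_{3,3}$ is a.e.\ equal to a fixed Lie algebra $\g$ of dimension $3$. Writing $\Phi_{\mbf c}=\Phi_3(\mbf c,\cdot)$, we deduce
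\begin{equation}\label{eq:both}
\g\subseteq V_3(\mbf c)\quad\text{and}\quad\Phi_{\mbf c}^*\g\subseteq V_3(\mbf c)\qquad\text{for a.e. }\mbf c\in P^3 .
\end{equation}
Take $(\mbf a,b,\mbf c)\in P^3\times P\times P^3$ outside a null set. By Eqn.~\eqref{eq:chain}, $K_{3,4}(\mbf a,(b,\mbf c))$ contains $K_{3,3}(\mbf a,(b,c_1,c_2))=\g$, and so equals $\g$.

The space $V_4(\mbf a,b)$ has dimension $7$. It contains $V_3(a_2,a_3,b)\supseteq\g$ and the $6$-dimensional space $\phi_b^*V_3(\mbf a)$. Hence $\g\cap\phi_b^*V_3(\mbf a)$ has dimension at least $2$. Let $\alpha\in V_3(\mbf a)$ with $\phi_b^*\alpha\in\g$. By Eqn.~\eqref{eq:both}, $\Phi_{\mbf c}^*\phi_b^*\alpha\in V_3(\mbf c)\subseteq V_4(b,\mbf c)$, so $\alpha\in K_{3,4}(\mbf a,(b,\mbf c))=\g$. Therefore $\dim(\g\cap\phi_b^*\g)\ge2$, and Lemma~\ref{lem:Lie} gives $\phi_b^*\g=\g$.

By Lemma~\ref{lem:generic}(b) this equality holds for all $b$, and $\partial_i(\phi_b^*\alpha)\in\g$ for all $\alpha\in\g$. The second identity in Eqn.~\eqref{eq:MC} now gives $[\omega_i(b),\g]\subseteq\g$. So $\g+\R\,\omega_i(b)$ is a Lie algebra, and $\omega_i(b)\in\g$ by Lemma~\ref{lem:Lie}. By Eqn.~\eqref{eq:chain}, every $V_t$ lies in $\g$. This contradicts $d_3=6$.

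\textbf{Part 3 of proof:} Let $(p,\delta,\kappa)$ be as in Eqn.~\eqref{eq:law}. If $p=0$, take $\phi_a(z)=z$. If $\kappa=0$ then $p=\delta$, and replacing $\kappa$ by $1$ does not change the sequence. So assume $p,\kappa\ge1$, and take $\phi$ of type $(\delta,\kappa)$ from Example~\ref{ex:poly} or~\ref{ex:rat}. We will find a suitable subfamily with $p$ parameters.

Choose $a_1,\dots,a_4\in P$ such that $\dim V_1(a_i)=\delta+\kappa$ and $Z_i:=V_i(a_1,\dots,a_i)$ has dimension $\delta i+\kappa$. Put $Z_0=\g$. Then $Z_i=\phi_{a_i}^*Z_{i-1}+V_1(a_i)$. By Eqn.~\eqref{eq:type} and a dimension count,
\begin{equation}\label{eq:meet}
\phi_{a_i}^*Z_{i-1}\cap V_1(a_i)=\phi_{a_i}^*\g .
\end{equation}
Let $m_i=\min\{(p-\delta)i,\kappa\}$ and $N_0=0$. We choose $p$-dimensional spaces $S_i\subseteq V_1(a_i)$ such that $N_i:=\phi_{a_i}^*N_{i-1}+S_i$ satisfies
\begin{equation}\label{eq:ind}
N_i+\g=Z_i,\qquad\dim N_i=\delta i+m_i .
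\end{equation}
This holds for $i=0$. If it holds for $i-1$, then $\dim(N_{i-1}\cap\g)=m_{i-1}$. By Eqn.~\eqref{eq:meet}, the space $C=\phi_{a_i}^*N_{i-1}\cap V_1(a_i)$ also has dimension $m_{i-1}$. Choose $S_i$ in general position in $V_1(a_i)$, so that
\[
S_i+\g=V_1(a_i),\qquad\dim(S_i+C)=\min\{p+m_{i-1},\delta+\kappa\}=\delta+m_i .
\]
Then $N_i+\g=\phi_{a_i}^*N_{i-1}+V_1(a_i)=Z_i$, because $V_1(a_i)\supseteq\phi_{a_i}^*\g$. Also $\dim N_i=\dim N_{i-1}+\dim(S_i+C)-\dim C=\delta i+m_i$. This proves Eqn.~\eqref{eq:ind}.

The ball $P$ is analytically diffeomorphic to a Euclidean space. Fix distinct $b_1,\dots,b_4\in\R^p$. Polynomial interpolation of values and first derivatives gives an analytic map $\iota:\R^p\to P$ such that $\iota(b_i)=a_i$ and $\omega^\phi_{a_i}\circ D\iota(b_i)$ has image $S_i$. For the family $b\mapsto\phi_{\iota(b)}$, the space $V_i(b_1,\dots,b_i)$ is $N_i$. Its dimension sequence $\hat d_T$ therefore satisfies $\hat d_T\ge\min\{pT,\delta T+\kappa\}$ for $T\le4$. The reverse inequality holds because it is a subfamily of $\phi$ with $p$ parameters. Both sides are affine in $T$ for $T\ge3$, the left side by Part 1. Hence they agree for all $T$.
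\end{proof}

\begin{cor}
For $p=3$ and for each $p\ge5$ there is a time-invariant analytic cost with $p$ essential parameters per stage and $\ell(J)=pT-3(T-1)$ for all $T$. For $p=4$ there is none.
\end{cor}
\begin{proof}
For $p\ge3$, the sequence $(p-3)T+3$ corresponds to $(\delta,\kappa)=(p-3,3)$ in Theorem~\ref{thm:class}.
\end{proof}

\section{Application: Memory Of Optimal Controllers Under Noise}\label{sec:noise}

For deterministic MSOP's, a minimizer in the GBE gives an optimal input that depends only on the current state and time. We now show that this can fail severely when the expected value of the cost is minimized.

Fix an analytic cost and a compact interval $S\subset I_T$ of positive length. A disturbance produces the stage data $\mbf a\in\prod_{t<T}A_t$, and then an offer $(y,z_1,z_2)\in S^3$. The controller either accepts the terminal value $z=y$, or lets a fair coin choose between $z=z_1$ and $z=z_2$. It then pays $\Phi_T(\mbf a,z)$. This cost is monotonically backward separable, with the identity as representation map at the decision stage.

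A controller consists of a memory $w(\mbf a)\in\R^k$ and a decision rule that depends on $w(\mbf a)$ and the offer. We call it \emph{optimal} if it minimizes the expected cost for every $\mbf a$ and every offer. If the outcome of the coin were known in advance, no memory would be needed: the smaller terminal value is always better.

\begin{thm}
For every analytic cost, every optimal controller with continuous memory $w$ satisfies
\[
k\ \ge\ \ell(J)-2\ \ge\ \sum_{t<T}p_t-3T+1 .
\]
\end{thm}
\begin{proof}
Write $\Phi_{\mbf a}=\Phi_T(\mbf a,\cdot)$, and let $e_{\mbf a}(z_1,z_2)\in S$ solve $2\Phi_{\mbf a}(e)=\Phi_{\mbf a}(z_1)+\Phi_{\mbf a}(z_2)$. An optimal controller accepts $y$ if $y<e_{\mbf a}$, and takes the coin if $y>e_{\mbf a}$. Suppose $w(\mbf a)=w(\mbf b)$. Then $e_{\mbf a}=e_{\mbf b}$, since an offer with $y$ strictly between them would require two different decisions. So the continuous map $\Phi_{\mbf b}\circ\Phi_{\mbf a}^{-1}$ preserves midpoints on $\Phi_{\mbf a}(S)$, and is therefore affine there.

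Fix an interior point $z_0$ of $S$, and define a family $\Psi$ by
\[
\Psi_{\mbf a}(z)=\frac{\Phi_{\mbf a}(z)-\Phi_{\mbf a}(z_0)}{\Phi_{\mbf a}'(z_0)} .
\]
We have shown that $w(\mbf a)$ determines $\Psi_{\mbf a}$ on $S$. Each parameter derivative of $\Phi_{\mbf a}$ is a linear combination of $1$, $\Psi_{\mbf a}$ and the corresponding derivative of $\Psi_{\mbf a}$. Hence $\dim\Psi\ge d_T-2$. If $\dim\Psi\ge1$, Lemma~\ref{lem:disc} shows that $w$ is injective on a disc of dimension $\dim\Psi$. By invariance of domain, $k\ge\dim\Psi$. Prop.~\ref{prop:rank} and Theorem~\ref{thm:varying} complete the proof.
\end{proof}

\section{Conclusion}

We have shown that composing two analytic families of one-variable maps with positive derivative loses at most three parameters. For analytic costs, the GBE therefore avoids between $\sum_tp_t-3(T-1)$ and $\sum_tp_t$ dimensions of the best exact continuous state augmentation, and both bounds are attained. In the time-invariant case we have found every possible dimension sequence. With noise, a controller with continuous memory that is optimal after every history may need all but two of these dimensions. Nonsmooth costs, such as the point-wise maximum, and augmentations tailored to particular dynamics are not covered by these results.

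\end{document}
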